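# Randomized sketching for rational approximation when the poles depend on the sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketchAAA method approximates a vector-valued function by a rational function whose poles are computed from $\ell$ random linear combinations of its components. The existing error bound requires the poles to be independent of these combinations, so it does not apply to the method itself. We remove this requirement. On a convex target set, a surrogate error $\varepsilon$ implies, with high probability, a full error of order $\varepsilon^{(\ell-1)/(\ell+1)}$, however the poles are chosen. The remaining factors are the Lebesgue constant and, for analytic functions, a power of $\log(1/\varepsilon)$. The exponent is optimal up to one probing vector: sketchAAA admits no exponent above $\ell/(\ell+2)$, and no positive exponent when $\ell=1$.

## 1 Introduction

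Let $f\colon\Omega\to\mathbb C^N$ be a function with many components on a compact set $\Omega\subset\mathbb C$. The standard example is the vectorized matrix function of a nonlinear eigenvalue problem, which is replaced by a rational approximant so that the problem can be linearized.

The set-valued version [11] of the AAA algorithm [14] computes such approximants at a cost proportional to $N$. Elsworth and Güttel [4] reduced this cost by running AAA on one random combination of the components. Güttel, Kressner and Vandereycken [7] found that a few combinations work much better. Their method, sketchAAA, computes a rational interpolation operator $\mathcal A$ from the surrogate $V^Tf$, where $V$ is a scaled Gaussian $N\times\ell$ matrix, and returns $\mathcal Af$. Their main theorem [7, Theorem 3.2] bounds the probability that the surrogate underestimates the $L^2$ error:

$$\operatorname{Prob}\big(\|f-\mathcal Af\|\ge\tau\|V^T(f-\mathcal Af)\|\big)\le\operatorname{Prob}\big(\chi^2_{c\ell}\le c\ell\rho\,\tau^{-2}\big).\tag{1}$$

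Here $\rho$ is the stable rank of $f-\mathcal Af$, and $c=1$ in the real case and $c=2$ in the complex case. As the authors point out, (1) requires $\mathcal A$ to be independent of $V$, whereas the algorithm chooses $\mathcal A$ precisely to make the sketched error small.

The small-sample estimates behind (1) come from [6]. Refinements such as [8] still concern a fixed matrix. Subspace embeddings allow adaptive choices (see [13] for a use within AAA and [2] for tensorized sketches), but they need at least as many samples as there are free parameters. In contrast, sketchAAA typically fits dozens of weights with four probes. Closest to our setting, Shao and Nakatsukasa [15] analyze block probing of a resolvent and the accuracy of the poles recovered from it. We know of no earlier bound on $f-\mathcal Af$ for a fixed small $\ell$ and a sketch-dependent $\mathcal A$ of arbitrary degree.

This paper proves such a bound. For convex $\Omega$, Theorem 3.3 shows that a relative surrogate error $\varepsilon$ implies a relative full error

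$$O\big(\tau(1+\Lambda)\sqrt\ell\,D^{3/2}\,\varepsilon^{(\ell-1)/(\ell+1)}\big),$$

except with probability $4D^2\tau^{-c(\ell+1)/2}$. Here $\Lambda$ is the Lebesgue constant of $\mathcal A$, and $D$ is a degree at which $f$ has an $\varepsilon$-accurate rational approximant. The bound does not involve $N$, the stable rank, or the degree of $\mathcal A$. Theorem 3.5 gives a variant on the circle that is also free of $D$ and $\Lambda$. Theorem 4.2 shows that a loss in the exponent is unavoidable. In particular, (1) is false for the output of sketchAAA.

The proof adds one independent probe, as in the symmetrization of Vapnik and Chervonenkis [17], and expresses it through the other probes with bounded analytic coefficients. This is a corona problem, which we solve by the $\bar\partial$ method of Hörmander and Wolff [5, Chapter VIII], [16]. The new ingredient is that the corona data form a uniformly random combination of the rows of a matrix whose Gram determinant is bounded below.

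Section 2 describes the algorithm. Section 3 proves the upper bounds, and section 4 gives the examples that limit them.

## 2 Surrogates and barycentric interpolation

We write $|\cdot|$ for the Euclidean norm and $\|f\|_\Omega=\max_\Omega|f|$. Let $\mathbb K=\mathbb R$ (with $c=1$) or $\mathbb K=\mathbb C$ (with $c=2$). The probes $v_1,v_2,\ldots\in\mathbb K^N$ are independent standard Gaussian vectors with $\mathbb E\,v_jv_j^*=I$, and

$$V=[v_1,\ldots,v_\ell]/\sqrt\ell .$$

The function $f$ may be complex-valued in both cases.

Given a finite set $\Sigma\subset\Omega$ and a degree $d$, sketchAAA greedily selects support points $z_0,\ldots,z_d\in\Sigma$. It then finds a unit vector of weights $(w_i)$ that minimizes

$$\sum_{z\in\Sigma\setminus\{z_0,\ldots,z_d\}}\Big|\sum_{i=0}^dw_i\frac{V^Tf(z)-V^Tf(z_i)}{z-z_i}\Big|^2,\tag{2}$$

and returns

$$\mathcal Af(z)=\sum_{i=0}^d\frac{w_if(z_i)}{z-z_i}\Big/\sum_{i=0}^d\frac{w_i}{z-z_i}.\tag{3}$$

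Our upper bounds use little of this structure. A *rational space* of degree $d$ is a space $\mathcal R=\{p/q:\deg p\le d\}$, where $\deg q\le d$ and $q$ has no zeros in $\Omega$. Its $d$ *poles* are the zeros of $q$, together with $\infty$ counted $d-\deg q$ times. Thus $\mathcal R$ consists of all rational functions whose poles, with multiplicity, are among these.

Let $A(\Omega)$ be the space of functions continuous on $\Omega$ and analytic in its interior. A *rational projection* is a bounded linear projection $\mathcal A$ of $A(\Omega)$ onto a rational space. We denote its norm by $\Lambda$. It acts componentwise, and testing with unit vectors shows that $\|\mathcal Af\|_\Omega\le\Lambda\|f\|_\Omega$ for vector-valued $f$.

The operator (3) is a rational projection whenever $q=\sum_iw_i\prod_{j\ne i}(z-z_j)$ has no zeros in $\Omega$. In that case $\Lambda$ is at most the Lebesgue constant

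$$\sup_{z\in\Omega}\ \sum_i\Big|\frac{w_i}{z-z_i}\Big|\Big/\Big|\sum_i\frac{w_i}{z-z_i}\Big|,$$

which can be evaluated without access to $f$. If $q$ vanishes in $\Omega$, we set $\Lambda=\infty$ and assert nothing.

## 3 Analysis of sketch-dependent approximation

Throughout this section, $n=\ell+1$ and $W=[v_1,\ldots,v_n]$. The extra probe $v_n$ is used only in the proofs.

### 3.1 Preliminaries

Let $\mathbb D$ be the unit disc and $\mathbb T$ the unit circle. We write $\|\cdot\|_p$ for the $L^p$ norm with respect to normalized arc length on $\mathbb T$, $H^p$ for the Hardy spaces, and $P_-$ for the projection onto negative Fourier modes. Area measure $dA$ is normalized so that $\mathbb D$ has area one, and $L(z)=\log|z|^{-2}$.

We use the following classical facts. In (P2)–(P4), the functions $S$ and $h$ may be vector-valued.

**(P1)** A rational matrix function that is finite and positive definite on $\mathbb T$ equals $O^*O$ there, where $O$ is rational and $O^{\pm1}$ have no poles in $\overline{\mathbb D}$ [18].

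**(P2)** Let $(p,p')=(2,2)$ or $(\infty,1)$, and let $S\in L^\infty$. Then $\inf_{H\in H^\infty}\|S-H\|_p$ is the supremum of $|\frac1{2\pi i}\oint_{\mathbb T}S^Th\,dz|$ over polynomials $h$ with $\|h\|_{p'}\le1$ [5, Chapter IV].

**(P3)** If $h\in H^1$ and $\|h\|_1\le1$, then $|h(z)|\le(1-|z|^2)^{-1}$ and $\int|h|^2dA\le1$. The second bound is Carleman's inequality [3]. The vector case follows by majorizing $|h|$ with a scalar outer function.

**(P4)** For smooth $U$, Green's formula says that $\int(\partial\bar\partial U)L\,dA$ equals the mean of $U$ over $\mathbb T$ minus $U(0)$. In particular, $\int|h'|^2L\,dA\le\|h\|_2^2$ for $h\in H^2$.

**(P5)** Let $\Omega$ be compact, convex and not a point. Let $\psi$ map $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus\Omega$ with $\psi(0)=\infty$; it extends continuously to $\mathbb T$. For every rational $r$ without poles in $\Omega$,

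$$\min_{\gamma\in\mathbb C}\|r-\gamma\|_\Omega\le2\|P_-(r\circ\psi)\|_\infty .$$

Indeed, up to a constant, $r$ is the Faber transform $\mathcal Fh$ of $h(z)=P_-(r\circ\psi)(1/z)$. We have $h(0)=0$, and $\|\mathcal Fh+h(0)\|_\Omega\le2\|h\|_\infty$ on convex sets [10], [1].

We also need two probabilistic facts. First, let $\mu$ be a measure and fix $h\in L^2(\mu,\mathbb C^N)$. Then $Y=\|v_n^Th\|_{L^2(\mu)}^2$ is a positive semidefinite quadratic form in real Gaussian variables, so $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives

$$\operatorname{Prob}\big(\|v_n^Th\|_{L^2(\mu)}\ge\tfrac13\|h\|_{L^2(\mu)}\big)\ge\tfrac13\big(\tfrac89\big)^2>\tfrac14.\tag{4}$$

Second, let $B$ be a complex matrix with $n$ linearly independent rows, and let $\lambda$ be uniform on the unit sphere of $\mathbb K^n$. Then

$$\mathbb E\,|B^T\lambda|^{-cn}\le\det(BB^*)^{-c/2}.\tag{5}$$

To see this, use polar coordinates: the left side is the volume of the ellipsoid $\{x\in\mathbb K^n:|B^Tx|\le1\}$ divided by that of the unit ball. For $\mathbb K=\mathbb C$ this ratio is $\det(BB^*)^{-1}$. For $\mathbb K=\mathbb R$ it is $\det(\operatorname{Re}BB^*)^{-1/2}$, and $\det\operatorname{Re}BB^*\ge\det BB^*$ by concavity of $\log\det$.

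### 3.2 Predicting one more probe

For continuous $g\colon\mathbb T\to\mathbb C^n$, consider relations

$$g_n-x_0-\sum_{j=1}^\ell x_jg_j\in H^\infty,\qquad x_0\in L^\infty,\quad x_1,\ldots,x_\ell\in H^\infty.\tag{6}$$

For $p\in\{2,\infty\}$, let $K_p(g)$ be the infimum of $\|x\|_p$ over all $x=(x_0,\ldots,x_\ell)$ satisfying (6). We have $K_p(g)\le\|g\|_\infty$, and a perturbation of $g$ can be absorbed into $x_0$. Hence $K_p$ is continuous in the uniform norm.

The purpose of (6) is as follows. If a Blaschke product $\theta$ makes $\theta g_1,\ldots,\theta g_\ell$ nearly analytic, then (6) shows that $\theta g_n$ is nearly analytic too. The relation does not involve $\theta$, so it treats all choices of poles at once.

We first collect the approximate relations among $g_1,\ldots,g_n$ in one matrix. Unitary matrices of the following form appear in the Janashia–Lagvilava factorization method [9]. The link between $B$ and $u$ is an analytic version of Mahler's duality for Hermite–Padé forms [12].

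**Lemma 3.1.** *Let $g\colon\mathbb T\to\mathbb C^n$ be continuous, and suppose that $\Theta g\in H^\infty$ for a Blaschke product $\Theta$ of degree $D\ge1$. There are an $n\times(n+1)$ matrix $B$ and an $(n+1)$-vector $u$, both rational without poles in $\overline{\mathbb D}$, and an $(n+1)$-vector $a\in H^\infty$, such that on $\mathbb T$*

$$\begin{bmatrix}B\\u^*\end{bmatrix}\ \text{is unitary},\qquad g^TB+a^T=u^*,\qquad|a|^2=1+|g|^2.\tag{7}$$

*In $\mathbb D$, the singular values of $B$ lie in $[|\Theta|,1]$, and $\det(BB^*)\ge|a|^{-2}$.*

*Proof.* The function $g_-=P_-g$ is rational, with poles among the zeros of $\Theta$. Put

$$T=\begin{bmatrix}I&0\\g_-^T&1\end{bmatrix}$$

and factor $T^*T=O^*O$ by (P1). The function $\det O$ has no zeros or poles in $\overline{\mathbb D}$ and has modulus one on $\mathbb T$. It is therefore constant, and we may assume it is $1$. The matrix $U=TO^{-1}$ is unitary on $\mathbb T$.

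Let $B$ consist of the first $n$ rows of $O^{-1}$, let $a_0^T$ be its last row, and let $u$ be the last column of $O$. Then $u$ is also the last column of $U^*=OT^{-1}$. So $U$ is the matrix in (7), and $g_-^TB+a_0^T=u^*$. The second identity in (7) holds with $a=a_0-B^T(g-g_-)$. The third follows from $a^T=[-g^T,1]\,U$.

In $\mathbb D$ we have $Bu=0$ and $a_0^Tu=1$, hence $a^Tu=1$. By Cramer's rule, the entries of $u$ are the maximal minors of $B$ up to sign. The Cauchy–Binet formula gives $\det(BB^*)=|u|^2\ge|a|^{-2}$.

Finally, $\Theta U^*=\Theta OT^{-1}$ extends analytically to $\mathbb D$. Let $C$ consist of its first $n$ columns. By the maximum principle, $B$ and $C$ are contractions. Since $BC=\Theta I$, the singular values of $B$ lie in $[|\Theta|,1]$. ∎

**Proposition 3.2.** *In the setting of Lemma 3.1, let $Q$ be a Haar-distributed $n\times n$ orthogonal ($c=1$) or unitary ($c=2$) matrix.*

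*(a) There is a measure $\mu_\Theta$ on $\mathbb D$, depending only on $\Theta$ and of mass at most $D^2$, such that if $k=cn/2\ge2$, then*

$$\mathbb E\,K_\infty(Qg)^k\le D^{k/2}\Big(e^k+\int|a|^c\,d\mu_\Theta\Big).$$

*(b) If $0<\sigma\le1$ and $k=cn/(3+\sigma)\ge2$, then*

$$\mathbb E\,K_2(Qg)^k\le(9n/\sigma)^{k/2}\,(2\|a\|_2)^c.$$

*Proof.* The triple $(\overline QB,u,a)$ satisfies (7) for $Qg$. The last row of $\overline QB$ is $b^T$, where $b=B^T\lambda$ and $\lambda$ is uniform on the sphere. The function $b$ has no zeros in $\overline{\mathbb D}$, and by Lemma 3.1 and (5),

$$|\Theta|\le|b|\le1,\qquad\mathbb E\,|b(z)|^{-cn}\le|a(z)|^c\quad(z\in\mathbb D).\tag{8}$$

Define $\kappa\ge0$ by

$$\kappa^2=\partial\bar\partial\log|b|^2=|b|^{-4}\sum_{i<j}|b_i'b_j-b_ib_j'|^2 .$$

Note that $\kappa\le|b'|/|b|$.

*The corona problem.* We identify an antisymmetric matrix with the vector of its entries above the diagonal. The Euclidean norm of this vector dominates the spectral norm of the matrix, because the nonzero singular values come in pairs. We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing of such vectors. Put

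$$\varphi=\frac{\bar b}{|b|^2},\qquad G=(\bar\partial\varphi)\varphi^T-\varphi(\bar\partial\varphi)^T=\frac{\overline{b'b^T-b\,b'^T}}{|b|^4}.$$

Then $b^T\varphi=1$, $Gb=\bar\partial\varphi$ and $|G|=\kappa|b|^{-2}$.

The Cauchy transform $S(z)=\int G(\zeta)(z-\zeta)^{-1}dA(\zeta)$ is continuous and antisymmetric, and it solves $\bar\partial S=G$ in $\mathbb D$. For any antisymmetric $H\in H^\infty$, the vector

$$t=\varphi-(S-H)b$$

is therefore bounded and analytic, with $b^Tt=1$.

Multiplying $(Qg)^T\overline QB+a^T=u^*$ by $t$ gives a relation (6) for $Qg$, with $x_0=u^*t$ and $x_j=-(\overline QBt)_j$. On $\mathbb T$ we have $\varphi=\bar b$, which is orthogonal to $(S-H)b$. By unitarity,

$$|x|^2=|t|^2-1=|(S-H)b|^2\le|S-H|^2 .$$

Now (P2) and Stokes' formula give

$$K_p(Qg)\le\sup_{\|h\|_{p'}\le1}\Big|\int\langle G,h\rangle\,dA\Big|,\tag{9}$$

where $h$ ranges over polynomials.

*Proof of (a).* The function $\log|b|^2-\log|\Theta|^2$ is nonnegative in $\mathbb D$ and zero on $\mathbb T$. Its outward derivative is thus nonpositive, and

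$$\int\kappa^2dA=\frac1{4\pi}\int_{\mathbb T}\partial_r\log|b|^2\,|dz|\le\frac1{4\pi}\int_{\mathbb T}\partial_r\log|\Theta|^2\,|dz|=D.$$

Apply Cauchy–Schwarz in (9), followed by Jensen's inequality for the measure $|h|^2dA$, whose mass is at most one by (P3). This yields

$$K_\infty(Qg)^k\le D^{k/2}\sup_h\Big(\int|h|^2|b|^{-4}dA\Big)^{k/2}\le D^{k/2}\sup_h\int|h|^2|b|^{-2k}dA.$$

Let $\beta_1,\ldots,\beta_D$ be the Blaschke factors of $\Theta$, and put

$$E=\bigcup_j\big\{|\beta_j|^2<D/(D+1)\big\}.$$

Let $\mu_\Theta$ be the restriction of $(1-|z|^2)^{-2}dA$ to $E$. By Möbius invariance each of the $D$ discs has measure $D$, so $\mu_\Theta$ has mass at most $D^2$. Outside $E$ we have $|b|^2\ge|\Theta|^2\ge1/e$. Using both parts of (P3),

$$\int|h|^2|b|^{-2k}dA\le e^k+\int|b|^{-2k}d\mu_\Theta .$$

Since $2k=cn$, taking expectations and using (8) proves (a).

*Proof of (b).* Since $\partial L=-1/z$ and $L=0$ on $\mathbb T$, integration by parts gives

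$$\int\langle G,h\rangle\,dA=\int\big(\langle G,(zh)'\rangle+\langle\partial G,zh\rangle\big)L\,dA.$$

We have $|G|\le|b'||b|^{-3}$. Also $\partial G=-2G\,\partial\log|b|^2$, so $|\partial G|\le2\kappa|b'||b|^{-3}$.

Next we use Uchiyama's argument (see [16]). For $U=\sigma\log|b|^2$,

$$\partial\bar\partial(e^U|h|^2)=e^U\big(|h|^2\partial\bar\partial U+|h'+h\,\partial U|^2\big)\ge\sigma\kappa^2|b|^{2\sigma}|h|^2 .$$

If $\|h\|_2\le1$, then (P4) gives

$$\int\kappa^2|b|^{2\sigma}|h|^2L\,dA\le1/\sigma,\qquad\int|(zh)'|^2L\,dA\le1.$$

By (9), Cauchy–Schwarz and $|b|\le1$,

$$K_2(Qg)^2\le\frac9\sigma\int|b'|^2|b|^{-6-2\sigma}L\,dA\le\frac{9n}\sigma\int|b|^{-6-2\sigma}d\mu,$$

where $d\mu=n^{-1}\|B'\|_F^2L\,dA$. This measure does not depend on $Q$, and its mass is at most one by (P4). Jensen's inequality and (8) give

$$\mathbb E\,K_2(Qg)^k\le(9n/\sigma)^{k/2}\int|a|^cd\mu.$$

Finally, $a\otimes B'=(a\otimes B)'-a'\otimes B$ and $\|B\|_F^2\le n$. So (P4) yields $\int|a|^2d\mu\le4\|a\|_2^2$, and hence $\int|a|^cd\mu\le(2\|a\|_2)^c$. ∎

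### 3.3 Uniform error on convex sets

We can now prove the main result. It covers discs, half discs and intervals, which are the target sets used in the experiments of [7].

**Theorem 3.3.** *Let $\Omega$ be compact, convex and not a point, and let $f\in A(\Omega)^N$ with $\|f\|_\Omega=1$. Let $0<\varepsilon\le1/3$ and $c(\ell+1)\ge4$. Choose $D\ge1$ such that $\|f-s\|_\Omega\le\varepsilon$ for some $s$ whose components lie in a common rational space of degree $D$.*

*Let $\mathcal A$ be a rational projection of any degree that depends on $V$ in an arbitrary measurable way, and let $\Lambda$ be its norm. Then, for every $\tau\ge1$, the probability that both*

$$\|V^T(f-\mathcal Af)\|_\Omega\le\varepsilon\tag{10}$$

*and*

$$\|f-\mathcal Af\|_\Omega\ge145\,\tau\,(1+\Lambda)\sqrt{\ell+1}\;D^{3/2}\,\varepsilon^{\frac{\ell-1}{\ell+1}}\tag{11}$$

*hold is at most $4D^2\tau^{-c(\ell+1)/2}$.*

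*Proof.* Put $k=cn/2\ge2$, $\eta=\sqrt n\,\varepsilon$ and

$$g=W^T(s\circ\psi)/\eta,$$

with $\psi$ from (P5). Let $\Theta$ be the Blaschke product whose zeros are the $\psi$-preimages of the $D$ poles of the space containing $s$. Then $\Theta$ is deterministic and $\Theta g\in H^\infty$.

Let $e_1,\ldots,e_D$ be an orthonormal basis of $H^2\ominus\Theta H^2$, and let $\nu$ be the probability measure on $\mathbb T$ with density $D^{-1}\sum_j|e_j|^2$. Define

$$Z=\|W^T(f-s)\circ\psi\|_{L^2(\nu)}/\eta,\qquad X=(2+Z)K_\infty(g).$$

*Step 1: a moment bound for $X$.* Replacing $W$ by $WQ^T$, with $Q$ an independent Haar matrix, preserves the law of $W$ and the value of $Z$. It turns $g$ into $Qg$. By (7) and subharmonicity, $|a|^2\le1+\Pi$, where $\Pi$ is the Poisson extension of $|g|^2$. Proposition 3.2(a), applied conditionally on $W$, gives

$$\mathbb EX^k\le D^{k/2}\,\mathbb E\big[(2+Z)^kY\big],\qquad Y=e^k+\int(1+\Pi)^{c/2}d\mu_\Theta .$$

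The $k$th moment of $\chi^2_{2k}/(2k)$ is $\Gamma(2k)/(k^k\Gamma(k))\le2^k$. Hence

$$(\mathbb E|W^Ty|^{2k})^{1/k}\le2n|y|^2\qquad(y\in\mathbb C^N).$$

For real probes this follows by splitting $y$ into real and imaginary parts. Minkowski's inequality and $\|s\|_\Omega\le4/3$ now give

$$(\mathbb EZ^{2k})^{1/k}\le2,\qquad\big(\mathbb E(1+\Pi(z))^k\big)^{1/k}\le1+\frac{32}{9\varepsilon^2}\le\frac4{\varepsilon^2}.$$

Since $c\le k$, it follows that

$$(\mathbb EY^2)^{1/2}\le e^k+D^2(2/\varepsilon)^c\le D^2\varepsilon^{-c}(e^2+4)^{k/2}.$$

Cauchy–Schwarz and $(2+\sqrt2)\sqrt{e^2+4}<12$ yield

$$\mathbb EX^k\le D^2\big(12\sqrt D\,\varepsilon^{-2/n}\big)^k.\tag{12}$$

*Step 2: the error of the extra probe.* Fix a realization for which (10) holds. Let $\mathcal R$ be the range of $\mathcal A$ and $d$ its degree. Let $\theta$ be the Blaschke product whose zeros are the $\psi$-preimages of the poles of $\mathcal R$. For $j\le\ell$, put

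$$y_j=v_j^T(s-\mathcal Af)\circ\psi/\eta.$$

Then $\theta(g_j-y_j)\in H^\infty$, and $\|y\|_{L^2(\nu)}\le1+Z$ by (10). Multiplying any relation (6) by $\theta$ gives

$$\phi:=P_-(\theta g_n)=P_-\xi,\qquad\xi=\theta\Big(x_0+\sum_{j=1}^\ell x_jy_j\Big),\tag{13}$$

where $\|\xi\|_{L^2(\nu)}\le(2+Z)\|x\|_\infty$.

The function $\phi$ is rational and $\Theta\phi\in H^\infty$. So the Hankel operator $h\mapsto P_-(\phi h)=P_-(\xi h)$ on $H^2$ vanishes on $\Theta H^2$. Its rank is at most $D$, and its squared Hilbert–Schmidt norm is at most

$$\sum_j\|\xi e_j\|_2^2=D\|\xi\|^2_{L^2(\nu)}.$$

Its nuclear norm is therefore at most $D\|\xi\|_{L^2(\nu)}$. The Fourier coefficients of $\phi$ make up the diagonal and the first superdiagonal of the Hankel matrix. The absolute sum along each of these is bounded by the nuclear norm. Taking the infimum over $x$, we obtain

$$\|\phi\|_\infty\le2DX.$$

Let $\mathcal M$ be the $d$-dimensional space of rational functions that vanish at $\infty$ and have poles only among the zeros of $\theta$, with multiplicity. The function $P_-g_n-\phi/\theta$ lies in $\mathcal M$: it vanishes at $\infty$, it has no poles outside $\mathbb D$, and its product with $\theta$ is analytic in $\mathbb D$.

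The map $r\mapsto P_-(r\circ\psi)$ sends the $(d+1)$-dimensional space $\mathcal R$ into $\mathcal M$. By (P5) its kernel consists of the constants, so it is onto. Hence some $r\in\mathcal R$ satisfies $P_-(g_n-r\circ\psi)=\phi/\theta$. By (P5), the distance from $v_n^Ts$ to $\mathcal R$ is at most $2\eta\|\phi\|_\infty$. Since $\mathcal A$ is a projection onto $\mathcal R$,

$$\|v_n^T(s-\mathcal As)\|_\Omega\le4(1+\Lambda)D\eta X.\tag{14}$$

*Step 3: conclusion.* Condition on a value of $V$ for which (10) and (11) hold. Since $\|(I-\mathcal A)(f-s)\|_\Omega\le(1+\Lambda)\varepsilon$, we have

$$\|s-\mathcal As\|_\Omega\ge144\,\tau(1+\Lambda)\,\eta\,D^{3/2}\varepsilon^{-2/n}.$$

The probe $v_n$ is independent of $V$. Apply (4) to $s-\mathcal As$, with $\mu$ the point mass at a point where its norm is largest. Together with (14), this shows that $X\ge12\tau\sqrt D\,\varepsilon^{-2/n}$ with conditional probability at least $1/4$. By (12) and Markov's inequality, the unconditional probability of this event is at most $D^2\tau^{-k}$. The theorem follows. ∎

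For $\ell=4,8,16$ the exponents are $3/5$, $7/9$ and $15/17$. As in (1), the failure probability decreases exponentially in $\ell$ for fixed $\tau>1$.

A finite $D$ always exists by Mergelyan's theorem, and the algorithm need not know it. If $f$ is analytic near $\Omega$, polynomial approximation gives $D=O(\log(1/\varepsilon))$. For fixed $\ell$ and a fixed failure probability, the full error is then at most $(1+\Lambda)\,\varepsilon^{(\ell-1)/(\ell+1)-o(1)}$.

**Remark 3.4.** The loss in the exponent disappears with logarithmically many probes. Let $0<\delta<1$, $\ell+1\ge2\log(4D^2/(\delta\varepsilon))$ and $\tau=e$. Except with probability $\delta$, condition (10) then implies

$$\|f-\mathcal Af\|_\Omega\le145e^2(1+\Lambda)\sqrt{\ell+1}\,D^{3/2}\varepsilon.$$

### 3.4 A bound that involves no degree

On the circle, a slightly smaller exponent gives an $L^2$ bound for every continuous function. The poles may lie on both sides of $\mathbb T$. We keep the poles found from the sketch and fit the numerators by least squares, which removes $\Lambda$.

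**Theorem 3.5.** *Let $f\colon\mathbb T\to\mathbb C^N$ be continuous with $\|f\|_2=1$. Let $0<\varepsilon\le1/3$ and $c(\ell+1)\ge8$. Let $\mathcal R$ be a rational space without poles on $\mathbb T$ that depends measurably on $V$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal R$. For every $\tau\ge1$, the probability that both*

$$\min_{r\in\mathcal R^\ell}\|V^Tf-r\|_\infty\le\varepsilon$$

*and*

$$\|f-\mathcal Pf\|_2\ge162\,\tau(\ell+1)\sqrt{\log(1/\varepsilon)}\;\varepsilon^{\frac{\ell-2}{\ell+1}}$$

*hold is at most $4\tau^{-c(\ell+1)/4}$.*

*Proof.* Fix $\delta>0$. Choose a Fejér mean $s$ of $f$ so close to $f$ that $\|f-s\|_\infty\le\varepsilon$ and, outside an event of probability $\delta$, also $\|V^T(f-s)\|_\infty\le\varepsilon$. Note that $\|s\|_2\le1$.

Put $\eta=\sqrt n\,\varepsilon$, $g=W^Ts/\eta$ and $\tilde g(z)=g(1/z)$. Apply Proposition 3.2(b) to $g$ and $\tilde g$, with $\Theta$ a power of $z$, $\sigma=1/\log(1/\varepsilon)$ and $k=cn/(3+\sigma)\ge cn/4\ge2$. In both cases $\mathbb E\|a\|_2^2\le1+\varepsilon^{-2}$. By rotation invariance and $n\ge4$, the variable $X=K_2(g)+K_2(\tilde g)$ satisfies

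$$(\mathbb EX^k)^{1/k}\le6\sqrt{n/\sigma}\,(3/\varepsilon)^{(3+\sigma)/n}\le24\sqrt{n/\sigma}\,\varepsilon^{-3/n}=:M.$$

Suppose that both events in the theorem occur and the exceptional event does not. Let $r$ attain the minimum. Then (13) holds with $y=\sqrt\ell\,(V^Ts-r)/\eta$, where $\theta$ is now the Blaschke product of the poles of $\mathcal R$ in $\mathbb D$. Since $|y|\le2$, we get $\|\phi\|_2\le\sqrt5K_2(g)$. As before, $P_-g_n-\phi/\theta$ has poles only among the zeros of $\theta$, so it lies in $\mathcal R$.

The substitution $z\mapsto1/z$ treats the positive Fourier modes of $g_n$ in the same way, and $\mathcal R$ contains the constants. Therefore

$$\|v_n^T(s-\mathcal Ps)\|_2\le\sqrt5\,\eta X.$$

On the other hand,

$$\|s-\mathcal Ps\|_2\ge161\,\tau n\,\sigma^{-1/2}\varepsilon^{1-3/n}\ge3\sqrt5\,\eta\,\tau M.$$

By (4), $X\ge\tau M$ with conditional probability at least $1/4$ given $V$. The probability in question is thus at most $4\tau^{-k}+\delta$. Let $\delta\to0$. ∎

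## 4 Examples and lower bounds

We now show that the loss in the exponent occurs for the weights that sketchAAA actually computes. Let $\Omega=\overline{\mathbb D}$. Our examples are polynomials

$$f_R(z)=F(R/z),\qquad R\to\infty,$$

where $F(x)$ is a fixed vector polynomial in $1/x$ of degree at most $D$. We write $[h]_j$ for the coefficient of $x^{-j}$ in the expansion of $h$ at infinity.

### 4.1 Reduction to a Padé problem

**Lemma 4.1.** *Fix $F$, $V$, $d$, an integer $M\ge2$, and a finite set $\Sigma\subset\Omega$ with $|\Sigma|>d+D$. Suppose that the polynomials $Q$ of degree at most $d$ satisfying*

$$[Q\,V^TF]_j=0\qquad(1\le j<M)\tag{15}$$

*are exactly the scalar multiples of one polynomial $Q_0$. Suppose also that $\deg Q_0=d$ and $[Q_0F]_1\ne0$. Then, for any support points in $\Sigma$ and any minimizer of (2) for $f_R$, as $R\to\infty$,*

$$\Lambda=O(1),\qquad\|V^T(f_R-\mathcal Af_R)\|_\Omega=O(R^{-d-M}),\qquad\|f_R-\mathcal Af_R\|_\Omega\gtrsim R^{-d-1}.$$

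*Proof.* There are finitely many choices of support points, so we may fix one. Let $\omega=\prod_i(z-z_i)$ and $q=\omega\sum_iw_i/(z-z_i)$. The map $w\mapsto q$ is an isomorphism onto the polynomials of degree at most $d$. Unit weight vectors therefore have $\|q\|_\Omega\asymp1$.

Put $g=V^Tf_R$. The polynomial $q(g-\mathcal Ag)$ equals $qg$ minus its polynomial interpolant at the support points. It also equals $\omega$ times the inner sum in (2). That sum is a polynomial of degree less than $D$, and (2) samples it at $D$ or more points. Consequently both the square root of (2) and $\|q(g-\mathcal Ag)\|_\Omega$ are comparable, uniformly in $R$, to the norm $\mathcal N(q)$ of the coefficients of $z^{d+1},\ldots,z^{d+D}$ in $qg$.

Set $Q(x)=x^dq(R/x)$. The coefficient of $z^{d+j}$ in $qf_R$ is $R^{-d-j}[QF]_j$. Take $Q_0$ monic. The choice $Q=Q_0$ gives $q=1+O(1/R)$ and $\mathcal N(q)=O(R^{-d-M})$. The minimizer must then also satisfy $\mathcal N(q)=O(R^{-d-M})$, and so

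$$[Q\,V^TF]_j=O(R^{j-M})=O(1/R)\qquad(1\le j<M).$$

By the assumption on (15), $Q=\gamma Q_0+O(1/R)$ coefficientwise, for some scalar $\gamma$ depending on $R$. Hence $q=\gamma(1+O(1/R))+O(1/R)$ on $\Omega$. This forces $|\gamma|\asymp1$ and $|q|\asymp1$ throughout $\Omega$, which proves the first two claims.

For the third claim, $q\mathcal Af_R$ has degree at most $d$. So the coefficient of $z^{d+1}$ in $q(f_R-\mathcal Af_R)$ is

$$R^{-d-1}\big(\gamma[Q_0F]_1+O(1/R)\big).$$

Cauchy's estimate completes the proof. ∎

### 4.2 Limits on the exponent

**Theorem 4.2.** *Let $\alpha>\ell/(\ell+2)$ if $\ell\ge2$, and let $\alpha>0$ if $\ell=1$. There are integers $d,D$ and polynomials $f^{(\varepsilon)}\colon\mathbb C\to\mathbb C^{\ell+1}$ of degree at most $D$, with $\|f^{(\varepsilon)}\|_\Omega=1$, that have the following property. Fix $\tau>0$ and a finite set $\Sigma\subset\Omega$ with $|\Sigma|>d+D$, and let $\mathcal A$ be computed by sketchAAA at degree $d$. Then the probability that*

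$$\|V^T(f^{(\varepsilon)}-\mathcal Af^{(\varepsilon)})\|_\Omega\le\varepsilon\quad\text{and}\quad\|f^{(\varepsilon)}-\mathcal Af^{(\varepsilon)}\|_\Omega\ge\tau(1+\Lambda)\varepsilon^\alpha$$

*tends to one as $\varepsilon\to0$.*

*Proof.* Let $m\ge2$ be an integer and put $M=2m$.

*The case $\ell\ge2$.* Take $d=\ell m$ and $D=(\ell+1)m$. For $1\le i\le\ell+1$, let $F_i$ be the principal part at $0$ of

$$x^{-im}(1-x)^{-(\ell+2-i)m}.$$

Condition (15) says that $\operatorname{Res}_0(hQV^TF)=0$ for all polynomials $h$ of degree at most $2m-2$. Substitute

$$y=\frac x{1-x},\qquad h=(1-x)^{2m-2}\tilde h(y),\qquad Q=(1-x)^d\tilde Q(y).$$

Then $\tilde h$ and $\tilde Q$ range over all polynomials of degree at most $2m-2$ and $d$, respectively. Since $dy=(1-x)^{-2}dx$,

$$\operatorname{Res}_{x=0}(hQF_i)=\operatorname{Res}_{y=0}(\tilde h\tilde Qy^{-im}).\tag{16}$$

Let $\tilde Q_j$ be the coefficients of $\tilde Q$, with $\tilde Q_j=0$ for $j\notin[0,d]$. Taking $\tilde h=y^{m-1-j}$ shows that (15) is equivalent to

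$$\big(\tilde Q_{(i-1)m+j}\big)_{i=1}^{\ell+1}\in\ker V^T\qquad\text{for all }|j|<m.$$

Almost surely, $\ker V^T$ is spanned by a vector $\beta$ with no zero entry. For $j\ne0$ the displayed vector has a zero first or last entry, so it vanishes. The solutions are thus the multiples of $\tilde Q_0(y)=\sum_i\beta_iy^{(i-1)m}$.

The coefficient of $x^d$ in the corresponding polynomial $Q_0$ is a signed sum of the $\beta_i$, which is almost surely nonzero. Taking $h=1$ in (16), so that $\tilde h=(1+y)^{2m-2}$, gives

$$[Q_0F]_1=\binom{2m-2}{m-1}\beta\ne0 .$$

Lemma 4.1 therefore applies. Since $[F_1]_1>0$, we have $\|f_R\|_\Omega\asymp R^{-1}$. The relative surrogate error is $O(R^{-a})$ and the relative full error is $\gtrsim R^{-b}$, with

$$a=(\ell+2)m-1,\qquad b=\ell m.$$

*The case $\ell=1$.* This example is a form of the Pell identity for Chebyshev polynomials. Write $x=\zeta+1/\zeta$, with $\zeta\sim x$ at infinity. Take $d=m+1$ and $D=3m+1$. Let $F$ be the expansion of $(\zeta^{-m},\zeta^{-m-1})$ in powers of $1/x$, truncated after $x^{-D}$. The truncation does not affect $[QF]_j$ for $j<2m$.

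Write $V=(\beta_1,\beta_2)^T$. Almost surely $\beta_1\beta_2\ne0$ and $\beta_1^2\ne\beta_2^2$. Put

$$G_\pm=\beta_1\zeta^{\pm m}+\beta_2\zeta^{\pm(m+1)},\qquad Q_0=G_++G_-,\qquad P_0=G_+G_-.$$

Then $Q_0$ is a polynomial in $x$ of degree $m+1$, and $P_0=\beta_1^2+\beta_2^2+\beta_1\beta_2x$. Moreover,

$$Q_0G_--P_0=G_-^2=O(x^{-2m}),$$

so $Q_0$ satisfies (15). The polynomials $P_0$ and $Q_0$ are coprime. Indeed, a common zero would give $G_+=G_-=0$, and hence $\zeta=-\beta_1/\beta_2=-\beta_2/\beta_1$.

If $Q$ is another solution of (15), then $QG_--P=O(x^{-2m})$ for some polynomial $P$. The polynomial $QP_0-PQ_0$ is then $O(x^{1-m})$, so it is zero. Thus $Q$ is a scalar multiple of $Q_0$.

Finally, $[Q_0F_2]_1=\beta_1\ne0$ and $\|f_R\|_\Omega\asymp R^{-m}$. Lemma 4.1 gives the relative error orders

$$a=2m+1,\qquad b=2.$$

*Conclusion.* In either case, choose $m$ so large that $b/a<\alpha$, and pick $a'\in(b/\alpha,a)$. Put $R=\varepsilon^{-1/a'}$ and $f^{(\varepsilon)}=f_R/\|f_R\|_\Omega$. Then $R^{-a}=o(\varepsilon)$ and $\varepsilon^\alpha=o(R^{-b})$. For almost every $V$, both asserted inequalities hold once $\varepsilon$ is small enough, and the claim follows by dominated convergence. ∎

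The lower bound in Lemma 4.1 comes from a single Taylor coefficient, so it also holds in the $L^2(\Omega)$ norm. For these examples the left side of (1), with the operator computed by sketchAAA, tends to one for every $\tau$, although $\rho\le\ell+1$.

Together, Theorems 3.3 and 4.2 determine, to within one, how many complex probes are needed to guarantee a given exponent $\alpha\in(0,1)$:

$$\ell\ge\frac{2\alpha}{1-\alpha}\ \text{ is necessary,}\qquad\ell\ge\frac{2\alpha}{1-\alpha}+1\ \text{ is sufficient.}$$

The same holds for real probes, provided $\ell\ge3$.

## 5 Conclusions

A fixed small number of Gaussian probes controls the full approximation error even when the same probes determine the poles. For analytic functions and bounded Lebesgue constants, asymptotically at most a fraction $2/(\ell+1)$ of the digits is lost, and a fraction arbitrarily close to $2/(\ell+2)$ can be lost. One probe may lose almost all digits, while two complex probes retain a third of them. This is consistent with the marked improvement over scalar surrogates reported in [7].

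The results have limits. The constants are pessimistic, and (1) remains the better estimate when $\mathcal A$ is independent of $V$. We do not bound $\Lambda$ a priori. As in (1), the surrogate error is measured on the whole target set rather than on $\Sigma$. The exact exponent for $\ell\ge2$, the case of two real probes, and upper bounds for tensorized probes remain open.

## References

1. B. Beckermann and L. Reichel, Error estimates and evaluation of matrix functions via the Faber transform, *SIAM J. Numer. Anal.* 47 (2009).
2. L. Beretta and C. Musco, A tight analysis of Khatri-Rao oblivious subspace embeddings, arXiv:2608.28094.
3. T. Carleman, Zur Theorie der Minimalflächen, *Math. Z.* 9 (1921).
4. S. Elsworth and S. Güttel, Conversions between barycentric, RKFUN, and Newton representations of rational interpolants, *Linear Algebra Appl.* 576 (2019).
5. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
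6. S. Gratton and D. Titley-Peloquin, Improved bounds for small-sample estimation, *SIAM J. Matrix Anal. Appl.* 39 (2018).
7. S. Güttel, D. Kressner and B. Vandereycken, Randomized sketching of nonlinear eigenvalue problems, arXiv:2211.12175.
8. E. Hallman, Extremal bounds for Gaussian trace estimation, arXiv:2411.15454.
9. G. Janashia, E. Lagvilava and L. Ephremidze, A new method of matrix spectral factorization, *IEEE Trans. Inform. Theory* 57 (2011).
10. T. Kövari and Ch. Pommerenke, On Faber polynomials and Faber expansions, *Math. Z.* 99 (1967).
11. P. Lietaert, J. Pérez, B. Vandereycken and K. Meerbergen, Automatic rational approximation and linearization of nonlinear eigenvalue problems, arXiv:1801.08622.
12. K. Mahler, Perfect systems, *Compositio Math.* 19 (1968).
13. Y. Nakatsukasa and T. Park, A fast randomized algorithm for computing an approximate null space, arXiv:2206.00975.
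14. Y. Nakatsukasa, O. Sète and L. N. Trefethen, The AAA algorithm for rational approximation, *SIAM J. Sci. Comput.* 40 (2018).
15. N. Shao and Y. Nakatsukasa, Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent, arXiv:2607.10377.
16. S. Treil and B. D. Wick, The matrix-valued $H^p$ corona problem in the disk and polydisk, *J. Funct. Anal.* 226 (2005).
17. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).
18. D. C. Youla, On the factorization of rational matrices, *IRE Trans. Inform. Theory* 7 (1961).
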